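# A Short Proof of Efficiency of Plug-in Estimators of Smooth Spectral Functionals for Continuous-Time Stationary Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Ginovyan's theorems on H- and IK-efficiency of plug-in estimators of spectral functionals. The spectral density ranges over a ball of the $L^p$-Hölder class of order $\beta>1/p$, $1\le p\le2$. The functional is either linear and $L^p$-continuous, or has a sufficiently Hölder continuous $L^2$-derivative that is bounded in the dual of $L^p$. Both kinds of efficiency follow from one limit theorem with a moving parameter, which rests on two Hilbert–Schmidt identities. For nonlinear functionals the published assertion on exponential losses is false in general. We prove it for functionals of at most linear growth and for a truncated estimator, and otherwise obtain stretched exponential losses. The same identities give the published minimax rates for linear functionals when $\beta\ne\min(1/p,1/2)$, and show that those rates fail at the excluded value.

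**Keywords** Spectral functionals · Periodogram · Asymptotic efficiency · Hilbert–Schmidt operators · Minimax risk

**Mathematics Subject Classification** 62G05 · 62G20 · 62M15 · 60G10

## 1 Introduction

### 1.1 The Problem and Objectives

*The problem.* A centered real stationary Gaussian process $X(t)$ with unknown spectral density $\theta$ is observed for $0\le t\le T$. We want to estimate $\Phi(\theta)$ for a given functional $\Phi$.

Efficient estimators in discrete time were studied by Has'minskii and Ibragimov [11], Dahlhaus and Wefelmeyer [3] and Ginovyan [5]. The main result of Ginovyan [6], Theorems 3.1 and 3.2, treats continuous time. It states that an efficient estimator is obtained by substituting the periodogram into a linear $\Phi$, or an undersmoothed kernel estimator into a smooth nonlinear $\Phi$. Theorem 3.3 of [6] adds minimax rates for linear functionals.

The proof in [6] takes its limit theorem for quadratic functionals, the convergence of risks and the variance bounds from the arguments of Ginovyan [4]. It reaches local alternatives through local asymptotic normality (LAN) and a characterization of regular estimators. Another route to the limit theorem, for a fixed spectral density, combines a trace approximation for Toeplitz operators with an auxiliary Gaussian process; see Ginovyan and Sahakyan [7], Bai, Ginovyan and Taqqu [2], and the survey [8].

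Our objective is a proof that needs none of these results. It has three steps.

- Two identities for the sine kernel give convergence of the moment generating function of the integrated periodogram, with the spectral density and the weight both depending on $T$. This covers smoothing, local alternatives, local uniformity and unbounded losses at once.
- Jensen's inequality reduces the nonlinear remainder to a single sample covariance.
- Taylor's formula bounds the bias.

No likelihood ratio and no cumulant of order above two has to be evaluated.

Two clauses of [6] cannot be proved, because they are false. One is Theorem 3.2(b) for arbitrary exponential losses, and the other is Theorem 3.3 at $\beta=\min(1/p,1/2)$. We give counterexamples and corrected statements. The rest of Theorems 3.1–3.3 of [6] is proved in full, with the conventions stated below.

The ingredients have classical sources. Diagonalization of Toeplitz forms goes back to Grenander and Szegő [10]. The closest antecedent of Lemma 4.3 is Avram's [1] discrete-time combination of a Schatten norm bound with approximation of symbols. Commutator estimates are standard in Szegő-type theorems (see Laptev and Safarov [14]), and Lemma 4.1 is classical approximation theory (see Nikol'skii [16]). For undersmoothing see Goldstein and Khas'minskii [9]. For concentration of a Taylor remainder as a route to efficiency see Koltchinskii [13].

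### 1.2 The Model

Spectral densities, weights and kernels are real and even. Functionals are considered on real even functions, so their derivatives are even too. Nothing is lost, since an odd weight integrates to zero against both $\theta$ and the periodogram.

Let $1\le p<\infty$, $1/p+1/q=1$, and $\beta=r+\gamma$ with $r\in\mathbb N_0$ and $0<\gamma\le1$. Put
$$\|\psi\|_{p,\beta}=\|\psi\|_p+\sup_{u\ne0}|u|^{-\gamma}\|\psi^{(r)}(\cdot+u)-\psi^{(r)}\|_p .$$
Fix $L>0$, and let $\Sigma_p(\beta)$ be the set of spectral densities with $\|\theta\|_{p,\beta}\le L$.

**Assumption 1.1** The parameter set $\Theta$ is a subset of $\Sigma_p(\beta)$.

The fixed radius expresses the requirement in [6] that the smoothness conditions hold uniformly on $\Theta$.

**Remark 1.1** In [6] the densities must also satisfy the Muckenhoupt condition $\sup_J|J|^{-2}\int_Jf\int_Jf^{-1}<\infty$, the supremum being over all intervals. No spectral density on $\mathbb R$ does so. Indeed, for $J=[0,2R]$ the Cauchy–Schwarz inequality on $[R,2R]$ bounds this expression below by $\int_0^{2R}f\big/\big(4\int_R^{2R}f\big)$, which tends to infinity. We therefore drop the condition. Our theorems need no substitute for it.

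Section 2 defines efficiency, Section 3 states the results, and Section 4 proves them. Positive constants $C,c$ may change from line to line, and do not depend on $T$ or on $\theta\in\Sigma_p(\beta)$. We write $\mathcal F\psi(t)=\int e^{it\lambda}\psi(\lambda)\,d\lambda$. The periodogram and the Fejér kernel are
$$I_T(\lambda)=\frac1{2\pi T}\Big|\int_0^TX(t)e^{-it\lambda}dt\Big|^2,\qquad F_T(\lambda)=\frac{2\sin^2(T\lambda/2)}{\pi T\lambda^2}.$$
We have $\int F_T=1$ and $\mathbb E_\theta I_T=F_T*\theta$. Put
$$Z_T(g)=T^{1/2}\int g\,(I_T-\mathbb E_\theta I_T).$$

## 2 Preliminary Results

### 2.1 H-Efficiency and IK-Efficiency

Fix $f\in\Theta$ with $\sigma^2:=4\pi\|f\Phi'(f)\|_2^2>0$, and let $\xi\sim N(0,\sigma^2)$. For an estimator $\widehat\Phi_T$ put $D_T(\theta)=T^{1/2}(\widehat\Phi_T-\Phi(\theta))$. For bounded $h$ put $\theta_{T,h}=f(1+T^{-1/2}h)$.

**Definition 2.1** The estimator is *H-regular and H-efficient* at $f$ if $D_T(\theta_{T,h})\Rightarrow\xi$ under $\theta_{T,h}$, for every bounded $h$ such that $\theta_{T,h}\in\Theta$ for large $T$.

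The last restriction comes from [6], Definition 2.1. Remark 4.1 removes it.

For $\kappa\ge1$ let $\mathbf W_\kappa$ consist of the even functions $w$ that are nondecreasing on $[0,\infty)$, vanish at $0$, and satisfy $w(x)\le C_1\exp(C_2|x|^{1/\kappa})$ for some $C_1,C_2$. Thus $\mathbf W_1$ is the class $\mathbf W_e$ of [6].

**Definition 2.2** The estimator is *IK-efficient* at $f$ for the loss $w$ if
$$\lim_{\rho\to0}\ \limsup_{T\to\infty}\ \sup_{\theta\in\Theta,\ \|\theta-f\|_2<\rho}\big|\mathbb E_\theta w(D_T(\theta))-\mathbb Ew(\xi)\big|=0. \tag{2.1}$$

This gives relation (2.10) of [6], with either the upper or the lower limit in $T$. The centering $\Phi(f)$ printed there must be read as $\Phi(\theta)$.

**Lemma 2.1** *Suppose that along every sequence $T\to\infty$, and for all $\theta_T\in\Theta$ with $\|\theta_T-f\|_2\to0$, the variables $D_T=D_T(\theta_T)$ satisfy under $\theta_T$*
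$$D_T\Rightarrow\xi,\qquad \limsup\mathbb E\exp(z|D_T|^{1/\kappa})<\infty\quad\text{for all }z>0. \tag{2.2}$$
*Then the estimator is H-regular, H-efficient, and IK-efficient for all $w\in\mathbf W_\kappa$.*

*Proof* For Definition 2.1 take $\theta_T=\theta_{T,h}$. Next, $w$ has at most countably many discontinuities, and $\mathbb Ew(D_T)^2$ is eventually bounded. Hence $\mathbb Ew(D_T)\to\mathbb Ew(\xi)$ along every such sequence, which is (2.1). □

### 2.2 Local Asymptotic Normality

The two limit relations express optimality when the family is LAN and $\Theta$ contains the alternatives $\theta_{T,h}$ for a dense linear set of directions (see Ibragimov and Khas'minskii [12]). We do not need LAN to prove the relations. In view of Remark 1.1, however, we record a condition for it that can be satisfied. For earlier conditions see Solev and Zerbet [17].

**Proposition 2.1** *Let $f$ be a bounded spectral density such that*
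$$\int\frac{d\lambda}{(1+\lambda^2)^nf(\lambda)}<\infty\quad\text{for some }n\in\mathbb N. \tag{2.3}$$
*Let $h=fg$, where $g$ is bounded and has compact support. Then, under $f$,*
$$\log\frac{d\mathbb P_{T,\theta_{T,h}}}{d\mathbb P_{T,f}}=\frac{Z_T(g)}{4\pi}-\frac{\|h\|_2^2}{8\pi}+o_P(1),\qquad \frac{Z_T(g)}{4\pi}\Rightarrow N\Big(0,\frac{\|h\|_2^2}{4\pi}\Big).$$

Here $\mathbb P_{T,\theta}$ is the law of the observation. These directions $h$ are dense among the even functions in $L^2$.

## 3 Main Results

### 3.1 Asymptotically Efficient Estimators

**Theorem 3.1** *Let $1\le p\le2$, $\beta>1/p$, and $\Phi(\theta)=\int g\theta$ with $g\in L^q$. At every $f\in\Theta$ with $\|fg\|_2>0$, the estimator $\Phi(I_T)$ is H-regular, H-efficient, and IK-efficient for all $w\in\mathbf W_1$. Its asymptotic variance is $4\pi\|fg\|_2^2$.*

For nonlinear functionals we make two assumptions.

**Assumption 3.1** $\Phi$ is Fréchet differentiable on $L^2$, $\sup_{\theta\in\Theta}\|\Phi'(\theta)\|_q<\infty$, and for some $0<\delta\le1$
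$$\|\Phi'(u_1)-\Phi'(u_2)\|_2\le C\|u_1-u_2\|_2^\delta,\qquad u_1,u_2\in L^2. \tag{3.1}$$

**Assumption 3.2** The kernel $W$ is bounded, vanishes outside $[-1,1]$, has integral $1$, and has zero moments of orders $1,\dots,[\beta]$.

Unlike [6], we do not require $W\ge0$, which is impossible for $\beta\ge2$. With $W_M(\lambda)=MW(M\lambda)$, define
$$\widehat f_T=W_M*I_T,\qquad M=M_T\asymp T^\alpha,\qquad \frac1{2\beta}<\alpha<\frac\delta{1+\delta}. \tag{3.2}$$
This is the bandwidth of [6], where $M_T=O(T^\alpha)$ is used in the two-sided sense.

Let $\kappa\in[1,1+\delta]$ be any number such that
$$|\Phi(u)|\le C(1+\|u\|_2)^\kappa,\qquad u\in L^2. \tag{3.3}$$
This is not an extra assumption, since (3.1) always permits $\kappa=1+\delta$.

**Theorem 3.2** *Let $1\le p\le2$ and $\beta>1/p$, and let Assumptions 3.1, 3.2 and (3.2) hold. At every $f\in\Theta$ with $\sigma^2=4\pi\|f\Phi'(f)\|_2^2>0$:*

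(a) *$\Phi(\widehat f_T)$ is H-regular and H-efficient, with asymptotic variance $\sigma^2$.*

(b) *$\Phi(\widehat f_T)$ is IK-efficient for all $w\in\mathbf W_\kappa$. In particular, all of $\mathbf W_1$ is allowed if $\Phi$ grows at most linearly.*

(c) *The truncation of $\Phi(\widehat f_T)$ to $[-\log T,\log T]$ is H-regular, H-efficient, and IK-efficient for all $w\in\mathbf W_1$.*

(d) *For $\Phi(u)=\|u\|_2^2$ and $w(x)=e^{|x|}-1$, the untruncated estimator has $\mathbb E_fw(D_T(f))=\infty$ for all large $T$.*

The functional in (d) is Example 3.2 of [6]. It satisfies Assumption 3.1 with $\delta=1$, by Lemma 4.1 below. Thus $\mathbf W_\kappa$ in (b) cannot in general be replaced by $\mathbf W_1$.

### 3.2 Asymptotic Bounds for the Minimax Mean Square Risk

Put $\beta_*=\min(1/p,1/2)$ and
$$\Delta_T^2=\sup_{\|g\|_q=1}\ \inf_{\widehat\Phi_T}\ \sup_{\theta\in\Sigma_p(\beta)}\mathbb E_\theta\Big|\widehat\Phi_T-\int g\theta\Big|^2 .$$

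**Theorem 3.3** *Let $1\le p<\infty$ and $\beta>0$.*

(A) *For $p\ge2$ and $\beta>\beta_*$, we have $\Delta_T^2\asymp T^{-2p\beta/(p+2p\beta-2)}$.*

(B) *For $\beta<\beta_*$, we have $\Delta_T^2\asymp T^{-2\beta}$.*

(C) *For $p\le2$ and $\beta>\beta_*$, we have $\Delta_T^2\asymp T^{-1}$.*

(D) *For $\beta=\beta_*$, the quantity $T^{2\beta}\Delta_T^2$ tends to infinity and is $O(\log^2T)$.*

## 4 Proofs

### 4.1 Auxiliary Results

Write $\beta(s)=\beta-1/p+1/s$ for $p\le s\le\infty$.

**Lemma 4.1** *Let $\theta\in\Sigma_p(\beta)$, $\beta(s)>0$, and let $W$ satisfy Assumption 3.2. Then, for $M,T\ge1$,*
$$\|\theta\|_s\le C,\qquad\|W_M*\theta-\theta\|_s\le CM^{-\beta(s)},\qquad\|F_T*\theta-\theta\|_s\le CT^{-\min(\beta(s),3/4)}.$$

*Proof* Take a Schwartz function $V$ with $\mathcal FV=1$ on $[-1,1]$ and $\mathcal FV=0$ outside $[-2,2]$, and put $V_M=MV(M\cdot)$. All moments of $V$ of positive order vanish, so Taylor's formula gives $\|V_M*\theta-\theta\|_p\le CM^{-\beta}$. Hence $\theta=\sum_{j\ge0}\varphi_j$, where
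$$\varphi_0=V*\theta,\qquad \varphi_j=(V_{2^j}-V_{2^{j-1}})*\theta,\qquad \|\varphi_j\|_p\le C2^{-j\beta}.$$
Since $\varphi_j=V_{2^{j+1}}*\varphi_j$, Young's inequality gives, whatever the sign of $\beta(s)$,
$$\|\varphi_j^{(k)}\|_s\le C_k2^{j(k-\beta(s))},\qquad k\ge0. \tag{4.1}$$

Summing with $k=0$ proves the first bound. With $k=[\beta]+1>\beta(s)$, Taylor's formula gives
$$\|W_M*\theta-\theta\|_s\le C\sum_j2^{-j\beta(s)}\min\{1,(2^j/M)^k\}\le CM^{-\beta(s)}.$$
Similarly, with $\tau=\min(\beta(s),3/4)$,
$$\|\theta(\cdot-u)-\theta\|_s\le C\sum_j2^{-j\tau}\min\{1,2^j|u|\}\le C|u|^\tau.$$
Since $\int|u|^\tau F_T(u)\,du=CT^{-\tau}$, the third bound follows. □

By stationarity we may move the observation interval to $[-T/2,T/2]$. Let $P=P_T$ be the orthogonal projection of $L^2$ onto the Fourier transforms of functions supported in that interval. Its kernel is
$$\frac{\sin(T(\lambda-\mu)/2)}{\pi(\lambda-\mu)},\qquad\text{with square}\qquad\frac T{2\pi}F_T(\lambda-\mu).$$
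Functions are identified with multiplication operators. All our operators preserve the real Hilbert space of Fourier transforms of real functions, and their traces and norms there agree with those on complex $L^2$.

Let $\|A\|$ be the operator norm. We normalize the Hilbert–Schmidt product by
$$\langle A,B\rangle_T=\frac{2\pi}T\operatorname{tr}(AB^*),\qquad|A|_T^2=\langle A,A\rangle_T .$$
Integrating squared kernels gives the two identities on which the proof rests:
$$|aPb|_T^2=\int a^2\,(F_T*b^2)\le\|a\|_s^2\|b\|_t^2,\qquad\frac1s+\frac1t=\frac12, \tag{4.2}$$
$$|aP-Pa|_T^2=\int F_T(u)\,\|a(\cdot+u)-a\|_2^2\,du\longrightarrow0,\qquad a\in L^2. \tag{4.3}$$
The inequality is Hölder's, and the limit holds because translation is continuous in $L^2$. In particular $|aP|_T=\|a\|_2$, so $gP$ is bounded for $g\in L^2+L^\infty$.

**Lemma 4.2** *Let $\theta$ be a spectral density, $g\in L^2+L^\infty$, and $A=P\theta PgP$. Under $\theta$, the variable $Z_T(g)$ has the law of $\sum\mu_j(\xi_j^2-1)$, with independent standard normal $\xi_j$, where*
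$$v:=2\sum\mu_j^2=4\pi\langle A,A^*\rangle_T,\qquad m:=\max|\mu_j|\le2\pi T^{-1/2}\|\theta\|_\infty\|gP\|.$$
*Moreover,*
$$\big|\log\mathbb Ee^{zZ_T(g)}-z^2v/2\big|\le2|z|^3mv\qquad\text{if }|z|m\le1/4. \tag{4.4}$$

*Proof* The Gaussian vector $Y(\lambda)=(2\pi)^{-1/2}\int_{-T/2}^{T/2}X(t)e^{-it\lambda}dt$ has the trace class covariance $\Gamma=2\pi P\theta P$, and $\int gI_T=T^{-1}\langle PgPY,Y\rangle$. Diagonalizing $T^{-1/2}\Gamma^{1/2}PgP\,\Gamma^{1/2}$ gives the representation and the statements on $v$ and $m$. For (4.4), sum over $x=z\mu_j$ the inequality
$$\big|-x-\tfrac12\log(1-2x)-x^2\big|\le3|x|^3,\qquad|x|\le1/4.\qquad\square$$

**Lemma 4.3** *Let $\theta_T$ be uniformly bounded spectral densities with $\|\theta_T-f\|_2\to0$. Let $g\in L^2+L^\infty$ and $\|g_T-g\|_2\to0$. Then*
$$\mathbb E_{\theta_T}e^{zZ_T(g_T)}\to\exp\big(2\pi z^2\|fg\|_2^2\big)\qquad\text{for every real }z.$$
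*In particular $Z_T(g_T)\Rightarrow N(0,4\pi\|fg\|_2^2)$, and the variances converge.*

*Proof* Given $\varepsilon>0$, choose a bounded $b$ with $\|g-b\|_2\le\varepsilon$. By (4.2) and (4.3),
$$\begin{aligned}
|P\theta_TPg_TP-PfPbP|_T&\le\|\theta_T\|_\infty\|g_T-b\|_2+\|\theta_T-f\|_2\|b\|_\infty\le C\varepsilon+o(1),\\
|PfPbP-PfbP|_T&\le|fP-Pf|_T\,\|b\|_\infty=o(1),\\
|PfbP-PfgP|_T&\le\|f\|_\infty\,\varepsilon .
\end{aligned}$$
Thus $|A-PfgP|_T\to0$. The operator $PfgP$ is self-adjoint, and $|PfgP|_T\to\|fg\|_2$ by (4.3). Hence $v\to4\pi\|fg\|_2^2$.

Also $\|g_TP\|\le\|b\|_\infty+(T/2\pi)^{1/2}\|g_T-b\|_2$. So $\limsup m\le C\varepsilon$ for every $\varepsilon$, that is, $m\to0$. Now apply (4.4). □

**Lemma 4.4** *Under the conditions of Theorem 3.2 put*
$$U=(T/M)^{1/2}\|\widehat f_T-\theta\|_2,\qquad S=\min(U^2,\,T^{1/2}U).$$
*Uniformly in $\theta\in\Sigma_p(\beta)$, we have $\|\mathbb E_\theta\widehat f_T-\theta\|_p=o(T^{-1/2})$ and $\mathbb E_\theta e^{cS}\le C$.*

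*Proof* We have
$$\mathbb E\widehat f_T-\theta=W_M*(F_T*\theta-\theta)+(W_M*\theta-\theta).$$
Since $\beta>1/2$ and $M^{-\beta}=o(T^{-1/2})$, Lemma 4.1 with $s=p$ gives the first claim. Since $\beta(2)>1/2$ and $\beta(2)\ge\beta-1/2$, the same lemma with $s=2$ gives
$$\|\mathbb E\widehat f_T-\theta\|_2\le CT^{-1/2}+CM^{1/2-\beta}\le C(M/T)^{1/2}. \tag{4.5}$$

Let $e_t(\lambda)=\cos t\lambda$. For $g=e_t$, Lemma 4.2 and (4.2) give $v\le4\pi\|\theta\|_2^2\le C$ and $m\le CT^{-1/2}$. By (4.4), $\mathbb E\cosh(zZ_T(e_t))\le e^{Cz^2}$ for all $t$ and all $|z|\le cT^{1/2}$.

By Plancherel's theorem,
$$U_0^2:=\frac TM\|\widehat f_T-\mathbb E\widehat f_T\|_2^2=\|W\|_2^2\int Z_T(e_t)^2\,\nu(dt),$$
where $\nu$ is the probability measure with density proportional to $(\mathcal FW(t/M))^2$. The function $x\mapsto\cosh(z\sqrt x)$ is convex, so Jensen's inequality gives $\mathbb E\cosh(zU_0)\le e^{Cz^2}$ for $|z|\le cT^{1/2}$.

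By (4.5), $U\le U_0+C$. Markov's inequality, with $z$ a small multiple of $\min(x,T^{1/2})$, now yields
$$\mathbb P(U>x)\le C\exp\{-c\min(x^2,T^{1/2}x)\}.$$
Thus $S$ has an exponential tail. □

### 4.2 Proofs of the Efficiency Theorems

We verify (2.2). Let $\theta_T\in\Theta$ and $\|\theta_T-f\|_2\to0$. By Lemma 4.1 the $\theta_T$ are uniformly bounded, so Lemma 4.3 applies.

*Proof of Theorem 3.1* Since $q\ge2$, we have $g\in L^2+L^\infty$. Write
$$D_T=Z_T(g)+T^{1/2}\int g\,(F_T*\theta_T-\theta_T).$$
The last term tends to zero by Hölder's inequality and Lemma 4.1. Lemma 4.3 gives (2.2) with $\kappa=1$. □

*Proof of Theorem 3.2* Put $g_T=W_M*\Phi'(\theta_T)$ and $d=\|\widehat f_T-\theta_T\|_2=(M/T)^{1/2}U$. Expanding $\Phi$ at $\theta_T$, we get
$$D_T=Z_T(g_T)+B_T+R_T,\qquad B_T=T^{1/2}\int\Phi'(\theta_T)\,(\mathbb E\widehat f_T-\theta_T),$$
where $|R_T|\le CT^{1/2}d^{1+\delta}$ by (3.1). Using this bound for $d\le1$ and (3.3) for $d>1$, we also have $|R_T|\le CT^{1/2}d^\kappa$.

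Since $g_T\to\Phi'(f)$ in $L^2$, Lemma 4.3 applies to $Z_T(g_T)$. By Hölder's inequality and Lemma 4.4, $B_T\to0$. By (3.2), $\varepsilon_T:=T^{1/2}(M/T)^{(1+\delta)/2}\to0$. The two bounds on $R_T$ give
$$\begin{aligned}
|R_T|&\le C\varepsilon_TU^{1+\delta}\le C\varepsilon_T(1+S)&&\text{if }U\le T^{1/2},\\
|R_T|^{1/\kappa}&\le CT^{1/2}d=C(M/T)^{1/2}S&&\text{if }U>T^{1/2}.
\end{aligned}\tag{4.6}$$
Hence $|R_T|^{1/\kappa}\le o(1)(1+S)$ with a nonrandom $o(1)$. By Lemma 4.4, $\mathbb E\exp(z|R_T|^{1/\kappa})\to1$ for every $z>0$. Slutsky's lemma and the Cauchy–Schwarz inequality now give (2.2). This proves (a) and (b).

For (c), let $\widetilde D_T$ be the normalized error of the truncated estimator. As $\Phi(\theta_T)$ is bounded, $\mathbb P(\widetilde D_T\ne D_T)\to0$, and for large $T$
$$|\widetilde D_T|\le\min(|D_T|,\ 2T^{1/2}\log T).$$
If $U\le T^{1/2}$, use the first line of (4.6). Otherwise $S>T$, and so $|\widetilde D_T|\le2T^{-1/2}(\log T)S$. In both cases $|\widetilde D_T|\le|Z_T(g_T)|+o(1)(1+S)$, which gives (2.2) with $\kappa=1$.

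For (d), note that $\|\widehat f_T\|_2^2\ge\|f\|_2^{-2}(\int f\widehat f_T)^2$. By Lemma 4.2, $T^{1/2}\int f\widehat f_T$ has the law of a constant plus $\sum\mu_j(\xi_j^2-1)$. By Lemma 4.3 some coefficient, say $\mu_1$, is nonzero for large $T$. With the other $\xi_j$ fixed, the square of this variable grows like $\xi_1^4$. Its exponential moments are therefore all infinite. □

**Remark 4.1** The proofs also cover $\theta_T=\theta_{T,h}$ for any bounded $h$, even when $\theta_{T,h}\notin\Theta$. These densities are bounded in $L^2\cap L^\infty$. The additional bias is $o(T^{-1/2})$ in $L^p$ and in $L^2$, because $fh\in L^p\cap L^2$ and the kernels are approximate identities. In $B_T$ we replace $\Phi'(\theta_T)$ by $\Phi'(f)$. By (3.1) and (4.5), this costs $O(T^{-\delta/2}M^{1/2})=o(1)$.

### 4.3 Proofs of Proposition 2.1 and Theorem 3.3

Only this subsection uses likelihoods. Let $f$ be a bounded spectral density satisfying (2.3), and let $\Pi$ be the orthogonal projection onto the closure of $\sqrt f\,\operatorname{ran}P$. Let $h$ be bounded with compact support. Put $a(\lambda)=(\sin(\ell\lambda)/(\ell\lambda))^n$, with $\ell>0$ so small that $a\ge1/2$ on that support. Then $a^2/f\in L^1$.

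The next lemma uses multiplication by a band-limited factor, a device familiar from estimates of Christoffel functions (cf. Máté, Nevai and Totik [15]).

**Lemma 4.5** *With $T'=T+2n\ell$,*
$$|\Pi h\Pi|_T^2\le\frac{T'}T\int\frac{h^2f}{a^2}\Big(F_{T'}*\frac{a^2}f\Big). \tag{4.7}$$
*If $\inf h>-1$ and $\nu_j$ are the eigenvalues of $\Pi h\Pi$, then*
$$\log\frac{d\mathbb P_{T,f(1+h)}}{d\mathbb P_{T,f}}=\frac12\sum_j\Big[\frac{\nu_j\xi_j^2}{1+\nu_j}-\log(1+\nu_j)\Big], \tag{4.8}$$
*where the $\xi_j$ are independent, $N(0,1)$ under $f$ and $N(0,1+\nu_j)$ under $f(1+h)$.*

*Proof* If $y\in\operatorname{ran}P_T$, then $ay\in\operatorname{ran}P_{T'}$. Testing on the vectors $\sqrt f\,y$ therefore shows that
$$h\Pi=\frac{h\sqrt f}a\,P_{T'}\,\frac a{\sqrt f}\,\Pi .$$
Now (4.2) gives (4.7).

The map $\sqrt f\,y\mapsto(2\pi)^{-1/2}\langle Y,y\rangle$ extends to a linear Gaussian process $\zeta$ on $\operatorname{ran}\Pi$ which generates the observation. Its covariance is the identity under $f$, and $1+\Pi h\Pi$ under $f(1+h)$. Let $\xi_j$ be its coordinates in an eigenbasis. As $\sum\nu_j^2<\infty$, the two product measures are equivalent by Kakutani's theorem, with density (4.8). □

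*Proof of Proposition 2.1* Put $K=\sqrt f\,PgP\sqrt f=\Pi K\Pi$. Then $Z_T(g)$ is the centered quadratic form in $\zeta$ with operator $2\pi T^{-1/2}K$. By (4.7), Lemma 4.3 and a kernel computation, respectively,
$$\limsup|\Pi h\Pi|_T^2\le\|h\|_2^2,\qquad|K|_T^2\to\|h\|_2^2,\qquad\langle\Pi h\Pi,K\rangle_T=\int fh\,(F_T*g)\to\|h\|_2^2 .$$
Hence $|\Pi h\Pi-K|_T\to0$.

Apply (4.8) to $T^{-1/2}h$. Then $\max|\nu_j|\to0$ and $\sum\nu_j^2\to\|h\|_2^2/(2\pi)$, so (4.8) equals
$$\tfrac12\sum\nu_j(\xi_j^2-1)-\|h\|_2^2/(8\pi)+o_P(1).$$
The first term differs from $Z_T(g)/(4\pi)$ by a centered variable of variance $|\Pi h\Pi-K|_T^2/(4\pi)\to0$. Lemma 4.3 gives the limit law. □

*Proof of Theorem 3.3* Put
$$M=T^{1/(1+2(\beta-\beta_*)_+)},\qquad 1/s=1/p-\beta_*,\qquad t=\max(q,2).$$
Then $1/s+1/t=1/2$ and $\beta(s)=\beta-\beta_*$. Each of (A)–(C) says that $\Delta_T\asymp M^{-\beta}$.

*Upper bounds.* Take $W$ as in Assumption 3.2 and use the estimator $\int(W_M*g)I_T$. Since $M\le T$ and $M^\beta\le T^{1/2}$, Lemma 4.1 bounds its bias by $CM^{-\beta}$.

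Let $\theta^*=\sum_{j\le J}\varphi_j$, where $T\le2^J<2T$. Then $\mathcal F\theta^*=\mathcal F\theta$ on $[-T,T]$, so $P\theta P=P\theta^*P$. By Lemma 4.2, (4.2) and Young's inequality, the variance is at most
$$4\pi T^{-1}\|\theta^*\|_s^2\|W_M*g\|_t^2\le CT^{-1}M^{1-2\beta_*}\|\theta^*\|_s^2 .$$
By (4.1), $\|\theta^*\|_s$ is $O(T^{(\beta_*-\beta)_+})$ for $\beta\ne\beta_*$, and $O(\log T)$ for $\beta=\beta_*$. This gives all four upper bounds.

*Lower bounds.* We use Le Cam's two-point method (see Tsybakov [18], Chap. 2). Suppose that the laws under $\theta_0,\theta_1\in\Sigma_p(\beta)$ have Kullback–Leibler divergence at most $1$. By Pinsker's inequality their overlap is at least $1-2^{-1/2}$. So one of the two risks is at least $\frac14(1-2^{-1/2})\big(\int g(\theta_1-\theta_0)\big)^2$. Maximizing over $g$ gives
$$\Delta_T\ge\tfrac14\|\theta_1-\theta_0\|_p. \tag{4.9}$$
Membership in $\Sigma_p(\beta)$ will follow from the scaling bound $\|N^{1/p-\beta}\phi(N\cdot)\|_{p,\beta}\le\|\phi\|_{p,\beta}$ for $N\ge1$.

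For (B), take $\phi(\lambda)=V(\lambda/4)^2$, so that $\mathcal F\phi$ vanishes outside $(-1,1)$. With $c$ small, put
$$\theta_0=cT^{1/p-\beta}\phi(T\lambda),\qquad\theta_1=\theta_0\,(1+\cos2T\lambda).$$
The two covariance functions agree on $[-T,T]$, so the laws are identical. By (4.9), $\Delta_T\ge cT^{-\beta}$.

For the other cases let $f$ be a smooth bounded spectral density with $f\ge c/(1+\lambda^2)$ and $\|f\|_{p,\beta}\le L/2$. Take $n=2$ and $\ell=1$. Then $a^2/f$ is continuous and vanishes at infinity, so $F_{T'}*(a^2/f)\to a^2/f$ uniformly. Let $\psi\ge0$ be smooth and supported in $[-1,1]$. By Lemma 4.5 with $h=\psi/f$, for $T\ge T_0(f)$ the divergence of the law under $f+\psi$ from the law under $f$ is
$$\tfrac12\sum\big(\nu_j-\log(1+\nu_j)\big)\le\tfrac14\sum\nu_j^2\le T\|\psi/f\|_2^2 .$$
Therefore
$$\Delta_T\ge\tfrac14\|\psi\|_p\qquad\text{whenever}\quad\|\psi\|_{p,\beta}\le L/2,\quad T\|\psi/f\|_2^2\le1. \tag{4.10}$$

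Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)=1$. For (A) and (C) take $f=c/(1+\lambda^2)$ and $\psi=c'(N/T)^{1/2}\chi(N\lambda)$, with $N=M$ in (A) and $N=1$ in (C). For small $c'$, (4.10) gives $\Delta_T\ge cM^{-\beta}$.

For (D) take
$$f=\frac c{1+\lambda^2}+c\sum_{j=0}^k2^{j/s}\chi(2^j\lambda).$$
Since $\sum_j2^{-j\beta}\min(1,2^j|u|)\le C|u|^\beta$, one value of $c$ gives $\|f\|_{p,\beta}\le L/2$ for all $k$. The summands are nonnegative, have equal $L^s$-norms, and are at least $1$ at the origin. So $\|f\|_{L^s[-1,1]}$ and $f(0)$ tend to infinity with $k$.

- If $p\le2$, then $1/p=1/s+1/2$. By the converse of Hölder's inequality there is a smooth $h\ge0$, supported in $[-1,1]$, with $\|h\|_2=1$ and $\|fh\|_p\ge\frac12\|f\|_{L^s[-1,1]}$. Take $\psi=T^{-1/2}fh$.
- If $p>2$, take $\psi=c'\chi(T\lambda/f(0)^2)$, with a small $c'$ independent of $k$. Then $T\|\psi/f\|_2^2\to c'^2\|\chi\|_2^2<1$ and $\|\psi\|_p=c'\|\chi\|_pf(0)^{2/p}T^{-1/p}$.

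In both cases (4.10) applies for large $T$. It bounds $\liminf T^\beta\Delta_T$ below by a quantity that tends to infinity with $k$. This proves (D). □
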